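# Upside-Down Reinforcement Learning Can Converge in Every Communicating Stochastic Environment Without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Upside-Down Reinforcement Learning (UDRL) labels past behaviour with the outcome it produced and imitates it by supervised learning. Its episodic form can fail in stochastic environments, and the known guarantees of near-optimality require almost deterministic transitions. The single-life form has remained open. We prove that a tabular single-life UDRL agent, which holds each command fixed while executing it, learns to obey optimally in *every* finite communicating environment, however noisy. The agent has one trajectory and no value function, model or importance weights. Rewards may be vectors, and commands may be adversarial or unachievable. Convergence depends on how the command horizon $h$ grows with the lifetime $t$. For scalar rewards it holds almost surely if $h/\log t\to\infty$ and $h\le t^\gamma$ with $\gamma<2/3$, and neither the logarithm nor the exponent can be improved. For the infinite-sample recursion and robustly achievable commands, we obtain the sharp error $\sqrt{\log(1/\mu)/h}$, where $\mu$ is the share of the data collected under the command.

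**Keywords:** upside-down reinforcement learning, single-life reinforcement learning, hindsight relabeling, average reward

## 1 Introduction

UDRL [1, 2] and Goal-Conditioned Supervised Learning [3] aim to solve control problems by relabeling and imitation alone. Štrupl et al. [4] showed that the episodic algorithm, eUDRL, can miss the optimum in a stochastic environment, because relabeling pools the behaviour of all commands. Related failures were found in [5, 6]. Two questions were left open in [4]: what happens in the *single-life* setting, and under what conditions relabeling learns useful policies despite its bias.

Later guarantees restrict the noise. They cover nearly deterministic environments, for one round of imitation [7] and for the iterated algorithm [8]. Methods that tolerate general noise add a correction, such as labels based on expected returns [1, Sec. 5], [5], a representation that separates control from chance [9], or a ratio of policies that acts as a value function [6]. Reward-weighted regression converges in stochastic environments [10], but that result concerns one objective and exact expectations.

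We show that in a single life with growing horizons, neither small noise nor such a correction is needed. Imitating a lucky stretch of life does give a policy that falls short of its label. However, that policy can *surpass* the label with a fixed fraction less luck than it took to earn it. Misleading records are therefore broken in a vanishing fraction of the lifetime.

UDRL has many variants. We study commands that ask for a reward per unit of time and are given once, as proposed in [1, Sec. 6.1.5]; see also [11, 12]. The controller is stationary given the command, keeps every action probability above a floor, and generalizes by nearest label. Controllers that count down the remaining horizon and return are not covered.

## 2 Background: Commands in a Single Life

Let $\mathcal M$ be a Markov decision process with finite state and action sets $\mathcal S,\mathcal A$ and finitely many possible rewards in $[-1,1]^d$. A *transition* is a tuple $e=(s,a,r,s')$ whose probability $p_T(e)=\mathbb P(r,s'\mid s,a)$ is positive, and $\mathcal E$ is the set of transitions. We assume throughout that $\mathcal M$ is *communicating*: every state can be reached from every other. This is the usual assumption for learning without resets, since it excludes irreversible mistakes. On $\mathbb R^d$, $\|\cdot\|$ is the maximum norm.

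Fix a floor $0<\epsilon\le 1/|\mathcal A|$. A behaviour is *$\epsilon$-soft* if every action has probability at least $\epsilon$ given any history. Let $\Pi_\epsilon$ be the set of stationary $\epsilon$-soft policies. Each $\pi\in\Pi_\epsilon$ induces an irreducible chain, with a long-run average reward $J(\pi)\in\mathbb R^d$.

**Goals and optimal agents.** A *goal* $g\subseteq[-1,1]^d$ is a product of nonempty closed intervals, possibly single points. The command $(h,g)$ asks for an average reward in $g$ over the next $h$ steps. In each component it can thus say "exactly", "at least" or "at most". Put $\ell_g(y)=\min_{z\in g}\|y-z\|$ and define the *excess*

$$\Delta_\epsilon(\pi,g)=\ell_g(J(\pi))-\min_{\pi'\in\Pi_\epsilon}\ell_g(J(\pi')).$$

Define $\Delta_0$ in the same way, with the infimum over $\bigcup_{\epsilon>0}\Pi_\epsilon$. No behaviour, even a history-dependent one, beats this last benchmark in the long run (Appendix B). For $d=1$ and $g=\{1\}$, $\Delta_0$ is the usual average-reward optimality gap.

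**Segments.** Epoch $k\ge0$ consists of the times in $[T,2T)$, where $T=2^k$. A *schedule* is a nondecreasing sequence of powers of two $h_k\le 2^k$. In epoch $k$, with $h=h_k$, the whole life is cut into *segments* $[ih,(i+1)h)$. The *label* $\rho(\sigma)$ of a segment $\sigma$ is its average reward $\bar r(\sigma)$, with each component rounded down to a multiple of $h^{-1/2}$. There are at most $(4\sqrt h)^d$ possible labels.

**Definition 1 (Single-life UDRL).** The action at time $0$ is uniform. At the start of every later segment the agent receives a goal $g$, which may depend on the entire past, and does the following.

- Among the labels of all completed segments, it picks a label $b$ minimizing $\ell_g(b)$.
- It fits a policy to the segments with that label:
$$\pi\in\operatorname*{argmax}_{\pi\in\Pi_\epsilon}\ \sum_{\sigma:\rho(\sigma)=b}\ \sum_{t\in\sigma}\log\pi(A_t\mid S_t).\tag{2.1}$$
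- It follows $\pi$ for $h$ steps from its current state.

Ties are broken arbitrarily. The agent never discards data and never uses the goal under which a segment was collected.

## 3 UDRL Update Rewrite

A *flow* is a probability vector $q$ on $\mathcal E$. We write $q(s)$ and $q(s,a)$ for the mass of the transitions that begin with $s$ and with $(s,a)$. We also write $\langle q,f\rangle=\sum_eq(e)f(e)$ and $\bar r(q)=\langle q,r\rangle$. Let $q^{\rm in}(s)$ be the mass of the transitions ending in $s$. We call $q$ *balanced* if $q^{\rm in}(s)=q(s)$ for all $s$, and an *$h$-flow* if $\sum_s|q(s)-q^{\rm in}(s)|\le2/h$.

The $h$-flows form a convex set. It contains the empirical transition frequencies $q_\sigma$ of each segment of length $h$, and the stationary flow $q_\pi$ of each $\pi\in\Pi_\epsilon$. Note that $J(\pi)=\bar r(q_\pi)$.

Put $K_\pi(e)=\pi(a|s)p_T(e)$ and

$$F(q,\pi)=\sum_eq(e)\log\frac{q(e)}{q(s)K_\pi(e)},\qquad L(q)=\min_{\pi\in\Pi_\epsilon}F(q,\pi).\tag{3.1}$$

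We call a minimizer a *clone* of $q$. The update (2.1) returns exactly a clone of the mean flow of the segments labeled $b$. We call $L(q)\ge0$ the *luck* of $q$, since it is the part of the divergence that no admissible policy accounts for.

Below, $C$ and $c$ are positive constants that may change from line to line. In the lemmas they depend only on $|\mathcal S|,|\mathcal A|,d,\epsilon$, a lower bound on $\min_ep_T(e)$, and any parameters fixed at the start of the statement.

**Lemma 1 (A clone reproduces its data up to luck).** *If $\pi$ is a clone of an $h$-flow $q$, then*
$$\|J(\pi)-\bar r(q)\|\le\|q_\pi-q\|_1\le C_1\big(\sqrt{L(q)}+1/h\big).$$

**Lemma 2 (Luck is rare).** *The function $L$ is convex. If a segment $\sigma$ of length $h$ is generated by an $\epsilon$-soft behaviour, then for every event $E$ of positive probability and every $x\ge0$,*
$$hL\big(\mathbb E[q_\sigma\mid E]\big)\le-\log\mathbb P(E),\qquad \mathbb P\big(hL(q_\sigma)\ge x\big)\le C(1+x)^Ce^{-x}.$$

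The next lemma is the central step. Its exponent is $(1-c)x$, whereas the exponent in Lemma 2 is $x$.

**Lemma 3 (A clone beats its data with less luck).** *Fix $H\ge1$. There are $C$ and $c\in(0,1)$ with the following property. Let $\pi$ be a clone of an $h$-flow $q$, let $x=hL(q)$, and let $g$ be a goal. Suppose that some $\pi^*\in\Pi_\epsilon$ satisfies*
$$\ell_g(J(\pi))-\ell_g(J(\pi^*))\ \ge\ \max\Big\{\tfrac1H\|q_{\pi^*}-q_\pi\|_1,\ C\sqrt{(1+x)/h}\Big\}.$$
*Then, from any state and with probability at least $C^{-1}e^{-(1-c)x}$, a segment $\sigma$ of length $h$ played by $\pi$ satisfies*
$$\ell_g(\bar r(\sigma))\le\ell_g(\bar r(q))-3/\sqrt h\quad\text{and}\quad\|\bar r(\sigma)-\bar r(q)\|\le C\sqrt{(1+x)/h}.$$

The proofs are in Appendix A. The rewrite (3.1) follows the view of expectation-maximization as alternating minimization [13], and the link between that method and reinforcement learning goes back to [14]. The proof of Lemma 2 combines the method of types with the test variables obtained from reverse information projections [15].

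## 4 UDRL Optimality in Stochastic Environments

We first explain why these lemmas should give convergence. By Lemma 2, the luckiest segment in a life of length $T$ has $hL$ at most about $\log T$. If $h\gg\log T$, Lemma 1 then makes every label nearly truthful. This does not yet give progress, because the best label may be slightly out of reach of its own clone. If breaking the record took as much luck as setting it, each small step would take another lifetime. Lemma 3 shortens the wait to about $T^{1-c}$ attempts, and there are only $O(h^{d/2})$ labels to discover.

**Theorem 1.** *For every communicating $\mathcal M$ and every floor $\epsilon$ there are $C,c>0$ such that the following holds for every schedule and every rule for choosing goals. Let $(\pi_j,g_j)$, $j=1,\dots,N=T/h$, be the policies and goals of an epoch $k\ge1$. Then*
$$\mathbb E\Big[\frac1N\sum_{j=1}^N\Delta_\epsilon(\pi_j,g_j)\Big]\le C\sqrt{\frac{\log T}{h}}+C\Big(\frac{h^{1+d/2}}{T}\Big)^{c}.$$

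Write $\Delta_\epsilon(t)$ for the excess of the policy and goal in force at time $t$.

**Theorem 2 (Almost sure convergence).** *Suppose that $h_k/k\to\infty$ and that $h_k\le2^{\gamma k}$ for all large $k$, where $0<\gamma<2/(d+2)$.*

*(a) For every communicating $\mathcal M$, every floor and every rule for choosing goals, $\frac1t\sum_{i=1}^t\Delta_\epsilon(i)\to0$ almost surely.*

*(b) There are floors $\epsilon_k\downarrow0$, depending only on $d$, $|\mathcal A|$ and the schedule, such that the agent using $\epsilon_k$ in epoch $k$ satisfies*
$$\frac1t\sum_{i=1}^t\Delta_0(i)\to0\quad\text{almost surely}$$
*in every communicating $\mathcal M$ and for every rule for choosing goals.*

*(c) If the floor and the goal are constant and $h_k=2^{\lfloor\gamma k\rfloor}$, then almost surely $\Delta_\epsilon(t)=O(t^{-\gamma/2}\sqrt{\log t})$.*

*In all three cases, the difference between the average reward collected in a segment and $J$ of the policy played there tends to zero almost surely.*

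In particular, take $d=1$ and let the agent of part (b) always ask for reward $1$. Its average reward then converges almost surely to the optimal average reward.

The counterexample in [4] assumes infinitely many samples. One may ask whether our result depends on finite data concealing very lucky segments. For goals that can be achieved with a margin, it does not.

Fix $h$ and $g$, and start from any $\pi_0\in\Pi_\epsilon$. Let $P_n$ be a distribution of segments that gives weight at least $\mu>0$ to segments played by $\pi_n$, from any distribution of initial states. The remaining weight may come from *any* $\epsilon$-soft behaviour, such as other commands or stale replay data. Relabeling and imitation give

$$\pi_{n+1}=\text{a clone of }\ \mathbb E_{P_n}\big[q_\sigma\mid\bar r(\sigma)\in g\big].\tag{4.1}$$

**Theorem 3 (Infinite samples).** *For every communicating $\mathcal M$, floor $\epsilon$ and $\delta>0$ there are $m,C,c>0$ such that the following holds for $h\ge C$. Suppose that some point $z$ satisfies*
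$$z+[-\delta,\delta]^d\subseteq J(\Pi_\epsilon)\quad\text{and}\quad z+[-m/\sqrt h,\,m/\sqrt h]^d\subseteq g.$$
*Then (4.1) is well defined, and for all $n\ge1$,*
$$\ell_g(J(\pi_n))\le Ce^{-cn}+C\sqrt{\frac{1+\log(1/\mu)}{h}}.$$

Since the remaining data are arbitrary, the theorem applies to all such goals at once when they are trained together. It also quantifies the pooling effect of [4]. Pooling adds at most $\log(1/\mu)$ to the total luck $hL$ in each iteration. At $h=1$ this can be decisive, but its effect on the reward rate vanishes as $h$ grows.

Theorems 1 and 2 are proved in Appendix B, and Theorem 3 in Appendix C.

## 5 Demonstration

We begin with the counterexample of [4], repeated indefinitely. There is one state and the actions are $\pm1$. The reward equals the action with probability $0.6$ and is its negative otherwise.

Imitating uniformly played segments with average reward $y$ gives a policy with $|J|\le0.04|y|$, at *every* horizon. Long horizons alone therefore do not help, and iteration is essential. The same environment shows that the second term in Theorem 3 has the right order in both $h$ and $\mu$.

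**Proposition 1.** *In this environment let $\epsilon\le1/4$, fix a sufficiently small $\mu$, and put $\xi=\sqrt{\log(1/\mu)/h}$. Issue the goals $[\xi,2\xi]$, $[-2\xi,-\xi]$ and $[-\xi,\xi]$ with probabilities $\mu,\mu,1-2\mu$, and update all three policies by (4.1), starting from uniform ones. For all large $h$, the goal $g=[\xi,2\xi]$ satisfies the hypothesis of Theorem 3 with $\delta=0.05$, and $\ell_g(J(\pi_n))\ge0.84\,\xi$ for every $n$.*

Two more one-state environments show that the horizon must be restricted on both sides.

**Proposition 2.** *Let $d=1$ and let the goal always be $\{1\}$.*

*(a) (Horizon too short.) Let one action pay $0$, and let the other pay $+1$ with probability $1/3$ and $-1$ otherwise. If $\liminf h_k/k<\infty$, there is $\beta>0$ such that for every $\epsilon\le\beta/2$, almost surely*
$$\limsup_{t\to\infty}\frac1t\sum_{i=1}^t\Delta_\epsilon(i)\ge\beta/12.$$

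*(b) (Horizon too long.) Let two actions pay $0$ and $1$ deterministically, and let $\epsilon<1/2$. Suppose that $\sum_k2^kh_k^{-3/2}<\infty$, as is the case when $h_k\ge2^{\gamma k}$ with $\gamma>2/3$. Then with positive probability $\Delta_\epsilon(t)\ge1/2-\epsilon$ for all large $t$.*

The logarithmic threshold is the scale of the Erdős–Rényi law of large numbers [16]. On windows of logarithmic length, the best moving average of a random sequence stays away from its mean. The calculations for this section are in Appendix D.

## 6 Conclusion

Relabeling and maximum likelihood suffice for asymptotically optimal command following in every finite communicating environment, from a single trajectory. For the variant studied here, the condition for success concerns the growth of the horizon and places no limit on the noise. For scalar rewards, the admissible range runs from $\log t$ to $t^{2/3}$.

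The agent's memory resembles the archive of MAP-Elites [17]. The recovery from lucky records also has a counterpart in the work of Antipov and Doerr [18], who showed that an evolutionary algorithm can tolerate noise without re-evaluation on the LeadingOnes benchmark. Here the recovery comes from the imitation step itself.

Our constants can be very poor, and we make no claim of statistical efficiency. Count-down controllers, function approximation and the sharp upper threshold for $d\ge2$ remain open.

## A Flows and Their Luck

### A.1 The Poisson equation and Lemma 1

A *kernel* $K$ assigns to each state a distribution over the transitions leaving it. Suppose that $K\ge\omega>0$ on $\mathcal E$, and let $q_K$ be its stationary flow. Since $\mathcal M$ is communicating, $q_K(s)\ge\omega^{|\mathcal S|}/|\mathcal S|$, and all mean hitting times are at most $|\mathcal S|\omega^{-|\mathcal S|}$. For $K=K_\pi$ we may take $\omega=\epsilon\min_ep_T(e)$. We denote the resulting lower bound on $q_\pi(s)$ by $\kappa$.

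Given $f:\mathcal E\to[-1,1]$, let $\phi(s)$ be the expected sum of $f-\langle q_K,f\rangle$ from $s$ until a fixed reference state is hit. Then $\phi$ is bounded in terms of $\omega$ and $|\mathcal S|$, and
$$\tilde f(e)=f(e)-\langle q_K,f\rangle+\phi(s')-\phi(s)$$
has zero $K$-mean at every state. Hence every $h$-flow $q$ satisfies

$$\langle q,f\rangle-\langle q_K,f\rangle=\sum_e\big(q(e)-q(s)K(e)\big)\tilde f(e)+O(1/h).\tag{A.1}$$

For a segment $\sigma=(e_1,\dots,e_h)$ generated by $K$ from any state,

$$\langle q_\sigma,f\rangle-\langle q_K,f\rangle=\frac1h\sum_{i=1}^h\tilde f(e_i)+O(1/h),\tag{A.2}$$

and the summands are bounded martingale differences.

**Proof of Lemma 1.** The first inequality holds because $\|r\|\le1$. For the second, apply (A.1) with $K=K_\pi$ and $f=\operatorname{sign}(q-q_\pi)$, and use Pinsker's inequality
$$\sum_e|q(e)-q(s)K_\pi(e)|\le\sqrt{2F(q,\pi)}.\qquad\square$$

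As a consequence, there is a constant $\theta>0$ such that for every $h$-flow $q$,

$$L(q)+1/h\le\theta\quad\Longrightarrow\quad q(s)\ge\kappa/2\ \text{ for all }s.\tag{A.3}$$

### A.2 Proof of Lemma 2

*Convexity.* Let $q=\sum_i\lambda_iq_i$ be a mixture of flows and let $\pi_i\in\Pi_\epsilon$. Define $\bar\pi\in\Pi_\epsilon$ by $q(s)\bar\pi(a|s)=\sum_i\lambda_iq_i(s)\pi_i(a|s)$, taking it uniform where $q(s)=0$. Joint convexity of relative entropy gives

$$F(q,\bar\pi)\le\sum_i\lambda_iF(q_i,\pi_i).\tag{A.4}$$

Taking each $\pi_i$ to be a clone of $q_i$ shows that $L$ is convex.

*Conditioning.* Let $W$ be the set of $w\in[0,\infty)^{\mathcal E}$ such that
$$\sum_{e\text{ leaving }s}K_{\pi'}(e)w(e)\le1\quad\text{for all }s\text{ and all }\pi'\in\Pi_\epsilon.$$
It suffices to impose this for the extreme choices of $\pi'(\cdot|s)$, so $W$ is a polytope with a bounded number of constraints. For $w\in W$, the product of $w$ along an $\epsilon$-soft trajectory is a supermartingale. Thus

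$$\mathbb E\exp\big(h\langle q_\sigma,\log w\rangle\big)\le1.\tag{A.5}$$

For a flow $q$ with clone $\pi$, put $w_q(e)=q(e)/(q(s)K_\pi(e))$, with $w_q(e)=1$ where $q(s)=0$. First-order optimality of $\pi$ says that
$$\sum_aq(s,a)\frac{\pi'(a|s)}{\pi(a|s)}\le q(s)\quad\text{for all }\pi'\in\Pi_\epsilon.$$
Hence $w_q\in W$. Also $\langle q,\log w_q\rangle=L(q)$. For $q=\mathbb E[q_\sigma\mid E]$, inequality (A.5) and Jensen's inequality give $1\ge\mathbb P(E)e^{hL(q)}$, as claimed.

*Tail bound.* It suffices to show, for integers $i\ge0$, that

$$\mathbb P\big(i\le hL(q_\sigma)<i+1\big)\le C(1+i)^Ce^{-i}.\tag{A.6}$$

Taking $E=\{q_\sigma=q\}$ above gives $\mathbb P(q_\sigma=q)\le e^{-hL(q)}$. The flow $q_\sigma$ takes at most $(h+1)^{|\mathcal E|}$ values. This proves (A.6) when $(i+2)/h>\theta'$, for any fixed $\theta'>0$.

Now let $(i+2)/h\le\theta'$, where $\theta'\le\min(\theta,1/16)$ is small. On the event in (A.6), inequality (A.3) and Pinsker's inequality give
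$$\|w_{q_\sigma}-1\|_\infty\le C\sqrt{(i+1)/h}\le1/4.$$
Tile $\mathbb R^{\mathcal E}$ by closed cubes of side $h^{-1/2}$. At most $C(1+i)^{|\mathcal E|/2}$ of them meet the ball of radius $C\sqrt{(i+1)/h}$ around $1$, and in these cubes all coordinates are at least $1/2$. Intersect each of them with $W$, and let $V$ be the set of all vertices of the resulting polytopes. The set $V$ is deterministic, and $|V|\le C(1+i)^{|\mathcal E|/2}$.

Write $w_{q_\sigma}=\sum_w\lambda_ww$ as a convex combination of the vertices belonging to its cube. Expand the logarithm around $w_{q_\sigma}$. The linear terms average to zero and the second derivative is at least $-4$, so
$$\sum_w\lambda_w\langle q_\sigma,\log w\rangle\ge L(q_\sigma)-2/h.$$
Some $w\in V$ therefore has $h\langle q_\sigma,\log w\rangle\ge i-2$. Markov's inequality applied to (A.5), and a union bound over $V$, give (A.6). $\square$

### A.3 Two auxiliary lemmas

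Moving a flow towards the stationary flow of its clone saves luck at first order. Moving it towards the stationary flow of any other policy costs only at second order.

**Lemma 4.** *Let $\pi$ be a clone of a flow $q$, and let $\pi^*\in\Pi_\epsilon$. For $u>0$ and $v\ge0$ with $u+v\le1$, put*
$$q'=(1-u-v)q+uq_\pi+vq_{\pi^*}.\tag{A.7}$$
*Then*
$$F(q',\pi)\le(1-u)L(q)+\frac{4v^2\|q_{\pi^*}-q_\pi\|_1^2}{\epsilon\min_sq'(s)}.$$

*Proof.* Write $q^*=q_{\pi^*}$. Apply (A.4) to the pairs $(q,\pi)$, $(q_\pi,\pi)$ and $(q^*,\pi^*)$. The last two have $F=0$, so $F(q',\bar\pi)\le(1-u)L(q)$, where
$$\bar\pi(\cdot|s)=\pi(\cdot|s)+\frac{vq^*(s)}{q'(s)}\big(\pi^*(\cdot|s)-\pi(\cdot|s)\big).$$
Next,
$$F(q',\pi)-F(q',\bar\pi)=\sum_{s,a}q'(s,a)\log\frac{\bar\pi(a|s)}{\pi(a|s)}.$$
The contributions of $q$ and $q_\pi$ to this sum are nonpositive, since $\pi$ is a clone of both. By $\log(1+y)\le y$, the contribution of $q^*$ is at most
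$$v^2\sum_s\frac{q^*(s)^2}{q'(s)}\sum_a\frac{(\pi^*(a|s)-\pi(a|s))^2}{\pi(a|s)}\le\frac{v^2}{\epsilon\min_sq'(s)}\Big(\sum_{s,a}|q^*(s,a)-q^*(s)\pi(a|s)|\Big)^2.$$
Since $q_\pi(s,a)=q_\pi(s)\pi(a|s)$, the triangle inequality bounds the last sum by $2\|q^*-q_\pi\|_1$. $\square$

**Lemma 5.** *Fix $u,\eta\in(0,1/2]$. There are $m=m(u,\eta)$ and $C$ with the following property. If $\pi\in\Pi_\epsilon$ and $q'$ is an $h$-flow with $q'\ge uq_\pi$, then a segment played by $\pi$ from any state satisfies*
$$\mathbb P\big(\|\bar r(\sigma)-\bar r(q')\|\le m/\sqrt h\big)\ge\exp\Big(-\frac{hF(q',\pi)}{1-\eta}-C\Big).$$

*Proof.* Call the event $E$. The kernel $K(e)=q'(e)/q'(s)$ is at least $u\kappa\epsilon\min_ep_T(e)$. Let $\mathbb Q$ be the law of a segment generated by $K$ from the same state.

For $q'$ and $K$, the sum in (A.1) vanishes. Together with (A.2), this shows that under $\mathbb Q$, for bounded $f$, the difference $\langle q_\sigma,f\rangle-\langle q',f\rangle$ has mean $O(1/h)$ and second moment $O(1/h)$. Chebyshev's inequality gives $\mathbb Q(E)\ge1-\eta$ for a large enough $m$. Taking $f=\log(K/K_\pi)$ gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le hF(q',\pi)+C$. Finally, the data-processing inequality gives
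$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2.\qquad\square$$

### A.4 Proof of Lemma 3

Write $\ell=\ell_g$, which is convex and $1$-Lipschitz. Put $\Delta=\ell(J(\pi))-\ell(J(\pi^*))$ and $D=\|q-q_\pi\|_1$. Lemma 1 gives $D^2\le2C_1^2(1+x)/h$. Choose, in this order,
$$B=\frac{128H^2C_1^2}{\epsilon\kappa},\qquad u=\min\Big(\frac12,\frac1{2B}\Big),\qquad m=m(u,u/4),\qquad v=\frac2\Delta\Big(uD+\frac{m+3}{\sqrt h}\Big).$$
We have $2\ge\Delta\ge C\sqrt{(1+x)/h}$. If this $C$ is large enough, then (A.3) applies to $q$, $\Delta\ge2D$, and $v\le1/2$. Define the $h$-flow $q'$ by (A.7). It satisfies $q'(s)\ge\kappa/2$ for all $s$.

The flow $q'$ is better than $q$. By convexity,
$$\ell(\bar r(q'))\le\ell(\bar r(q))+(u+v)D-v\Delta\le\ell(\bar r(q))+uD-\frac{v\Delta}2=\ell(\bar r(q))-\frac{m+3}{\sqrt h}.$$

It is also close to $q$:
$$\|q'-q\|_1\le D+Hv\Delta\le C\sqrt{(1+x)/h}.$$

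It requires less luck. By Lemma 4,
$$hF(q',\pi)\le(1-u)x+\frac{8H^2h(v\Delta)^2}{\epsilon\kappa}\le(1-u+Bu^2)x+C\le(1-u/2)x+C.$$

Apply Lemma 5 with $\eta=u/4$, and note that $(1-u/2)/(1-u/4)\le1-u/4$. With probability at least $e^{-(1-u/4)x-C}$, the average $\bar r(\sigma)$ is within $m/\sqrt h$ of $\bar r(q')$. Both conclusions follow, with $c=u/4$. $\square$

## B UDRL Optimality in a Single Life

Fix an epoch with $T\ge2$ and a number $H\ge1$. Call the $j$-th segment of the epoch *$H$-bad* if some $\pi^*\in\Pi_\epsilon$ satisfies
$$\ell_{g_j}(J(\pi_j))-\ell_{g_j}(J(\pi^*))\ge\max\Big\{\tfrac1H\|q_{\pi^*}-q_{\pi_j}\|_1,\ C_2\sqrt{(\log T)/h}\Big\}.$$
Here $C_2$ is chosen so large that $C_2\sqrt{\log T}\ge C\sqrt{1+3\log T}$ for all $T\ge2$, where $C$ is the constant of Lemma 3.

**Lemma 6.** *Fix $H\ge1$. Whatever $\epsilon$-soft behaviour preceded the epoch, the expected fraction of $H$-bad segments in it is at most $C(h^{1+d/2}/T)^c$.*

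*Proof.* Let $G$ be the event that all $2N$ segments in $[0,2T)$ have $hL(q_\sigma)\le3\log T$. Lemma 2 and a union bound give $\mathbb P(G)\ge1-C/T$.

Let $b_j$ be the label selected for the $j$-th segment, let $q_j$ be the mean flow that is cloned, and put $x_j=hL(q_j)$. By convexity of $L$, some completed segment with label $b_j$ has $hL(q_\sigma)\ge x_j$. In particular, $x_j\le3\log T$ on $G$.

For a label $b$ and an integer $i\ge0$, let $Z(b,i)$ count the bad segments with $b_j=b$, $x_j\le3\log T$ and $\lfloor x_j\rfloor=i$. Whether a segment is counted is determined before it is played. Call a counted segment *successful* if the event of Lemma 3 occurs. This has conditional probability at least $C^{-1}e^{-(1-c)i}$.

Since $\|\bar r(q_j)-b\|\le h^{-1/2}$, a successful segment has $\ell_{g_j}(\rho(\sigma))<\ell_{g_j}(b)$. By the choice of $b$, no completed segment carries the label $\rho(\sigma)$. This new label lies within $C\sqrt{(1+i)/h}$ of $b$, and only $C(1+i)^{d/2}$ labels do so. The number of successes counted under $(b,i)$ is therefore at most $C(1+i)^{d/2}\mathbf 1\{Z(b,i)>0\}$. Taking expectations,

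$$\mathbb E Z(b,i)\le C(1+i)^{d/2}e^{(1-c)i}\,\mathbb P\big(Z(b,i)>0\big).\tag{B.1}$$

If $Z(b,i)>0$, then one of the $2N$ segments has label $b$ and $hL(q_\sigma)\ge i$. Different labels require different segments. By Lemma 2,
$$\sum_b\mathbb P\big(Z(b,i)>0\big)\le\min\big\{(4\sqrt h)^d,\ CN(1+i)^Ce^{-i}\big\}.$$
Bound this minimum by the geometric mean with weights $c/2$ and $1-c/2$, and insert the result into (B.1):
$$\frac1N\sum_{b,i}\mathbb EZ(b,i)\le C\Big(\frac{h^{d/2}}N\Big)^{c/2}\sum_{i\ge0}(1+i)^Ce^{-ci/2}.$$
The series converges, and $h^{d/2}/N=h^{1+d/2}/T$. On $G$ every bad segment is counted. The complement of $G$ adds at most $C/T$, which is absorbed in the bound. $\square$

**Proof of Theorem 1.** The set $\{q_\pi:\pi\in\Pi_\epsilon\}$ is the polytope of balanced flows with $q(e)=q(s,a)p_T(e)$ and $q(s,a)\ge\epsilon q(s)$. Write $g=\prod_i[g_i^-,g_i^+]$ and $\ell^*=\min_{\pi\in\Pi_\epsilon}\ell_g(J(\pi))$. The optimal flows are obtained by adding the constraints
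$$g_i^--\ell^*\le\bar r(q)_i\le g_i^++\ell^*.$$
The coefficient matrix of this system does not depend on $g$, and $q_\pi$ violates each constraint by at most $\Delta_\epsilon(\pi,g)$.

Hoffman's theorem [19] states that for every matrix $M$ there is a constant $H$ with the following property: whenever $\{y:My\le z\}$ is nonempty, every $y_0$ lies within $\ell_1$-distance $H\|(My_0-z)^+\|_\infty$ of it. Hence there is $H\ge1$, depending only on $\mathcal M$ and $\epsilon$, such that for all $\pi$ and $g$ some optimal $\pi^*$ has
$$\|q_{\pi^*}-q_\pi\|_1\le H\Delta_\epsilon(\pi,g).$$
Every segment with excess at least $C_2\sqrt{(\log T)/h}$ is therefore $H$-bad. Since the excess never exceeds $2$,

$$\frac1N\sum_j\Delta_\epsilon(\pi_j,g_j)\le C_2\sqrt{(\log T)/h}+2\cdot(\text{fraction of $H$-bad segments}).\tag{B.2}$$

Lemma 6 completes the proof. $\square$

**Proof of Theorem 2.** Put $\delta_k=\sqrt{(\log T)/h_k}$, so that $\delta_k\to0$. By (A.2), Azuma's inequality and a union bound, with probability at least $1-C/T$ all segments $\sigma_j$ played in epoch $k$ satisfy

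$$\|\bar r(\sigma_j)-J(\pi_j)\|\le C\delta_k.\tag{B.3}$$

For a fixed floor, the Borel–Cantelli lemma gives the last assertion of the theorem.

*(a)* The bounds of Lemma 6 are summable over $k$, so the fraction of bad segments tends to zero almost surely. By (B.2), so does the mean excess per epoch. The excess is nonnegative and the epochs are dyadic, so its time average tends to zero as well.

*(b)* For each integer $\nu\ge1$, take $\epsilon=1/(\nu|\mathcal A|)$ and $H=2\nu$. Choose constants $C_\nu\ge C_2$ and $c_\nu\le1$ that are valid in Lemma 6 and in (B.3) for all communicating environments with $|\mathcal S|\le\nu$ and $\min_ep_T(e)\ge1/\nu$. This is possible because Hoffman's constant does not enter those statements. For each fixed $\nu$, all large $k$ satisfy
$$C_\nu\delta_k\le1/\nu\quad\text{and}\quad C_\nu\big(h_k^{1+d/2}/T\big)^{c_\nu}\le k^{-2}.$$
Choose a nondecreasing sequence $\nu(k)\to\infty$ so slowly that both inequalities hold with $\nu=\nu(k)$ for all large $k$. Set $\epsilon_k=1/(\nu(k)|\mathcal A|)$.

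Any given $\mathcal M$ eventually belongs to the class above, and the life up to the end of epoch $k$ is $\epsilon_k$-soft. Two flows are at $\ell_1$-distance at most $2$, so a segment with $\Delta_{\epsilon_k}\ge1/\nu(k)$ is $2\nu(k)$-bad. As in (a), the mean of $\Delta_{\epsilon_k}$ over epoch $k$ tends to zero almost surely. Likewise, (B.3) eventually holds with the bound $1/\nu(k)$.

The bounded sets $J(\Pi_{\epsilon_k})$ increase, so they converge in Hausdorff distance to the closure of their union. Thus $\Delta_0-\Delta_{\epsilon_k}\to0$ uniformly in the policy and the goal, which proves (b).

*(c)* Almost surely, for all large $k$, the event $G$ and the bound (B.3) hold, fewer than half of the segments are bad, and $N\ge4$. On $G$, Lemma 1 gives $\|J(\pi_j)-b_j\|\le C\delta_k$.

Some segment in the first half of the epoch is not bad, so its selected label has $\ell_g(b_j)\le\ell^*+C\delta_k$. Within an epoch $\ell_g(b_j)$ cannot increase. By (B.3), every segment in the second half therefore has $\ell_g(\bar r(\sigma_j))\le\ell^*+C\delta_k$.

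The last segment of length $h_{k+1}\le2h_k$ before epoch $k+1$ consists of one or two of these segments. By convexity of $\ell_g$, its label obeys the same bound with a larger $C$. Hence so does every label selected in epoch $k+1$. All policies of that epoch thus have excess at most $C(\delta_k+\delta_{k+1})$, which is the stated rate. $\square$

**The benchmark $\Delta_0$.** Under any behaviour, the strong law for martingales shows that almost surely every limit point of the empirical transition frequencies is a balanced flow with $q(e)=q(s,a)p_T(e)$. Mixing it with any positive amount of the stationary flow of the uniform policy gives $q_\pi$ for some $\pi\in\bigcup_\epsilon\Pi_\epsilon$. Every limit point of the running average reward therefore lies in the closure of $\bigcup_\epsilon J(\Pi_\epsilon)$, as claimed in Section 2.

## C The Infinite-Sample Recursion

Theorem 3 follows from a version of Lemma 3 that allows arbitrarily large luck.

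**Lemma 7.** *In the setting of Theorem 3, the constants $m,C$ and $c\in(0,1)$ can be chosen so that the following holds. If $q$ is an $h$-flow with $\bar r(q)\in g$ and $\pi$ is a clone of $q$, then from any state,*
$$\mathbb P^\pi\big(\bar r(\sigma)\in g\big)\ge\exp\big(-(1-c)hL(q)-C\big).$$

*Proof.* We fix $m$ at the end. Let $g^\circ$ be the box $g$ shrunk by $m/\sqrt h$ on every side, so that $z\in g^\circ$. Choose $y\in g^\circ$ within $m/\sqrt h$ of $\bar r(q)$, and put $D=\|q-q_\pi\|_1\le2$. Suppose that $u,v>0$ satisfy

$$u+v\le1\quad\text{and}\quad v\delta\ge uD+m/\sqrt h.\tag{C.1}$$

By the assumption on $z$, there is $\pi^*\in\Pi_\epsilon$ with
$$J(\pi^*)=z+\frac{(1-v)(y-\bar r(q))+u(\bar r(q)-J(\pi))}{v}.$$
The flow $q'$ in (A.7) then has $\bar r(q')=(1-v)y+vz\in g^\circ$.

We will find $u_0,c\in(0,1/2)$, independent of $m$, such that for large $h$ some $u\ge u_0$ and $v$ satisfy (C.1) and

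$$F(q',\pi)\le(1-2c)L(q)+C/h.\tag{C.2}$$

Lemma 5, with $\eta=c$ and $m=m(u_0,c)$, then proves the claim.

*Case 1: $L(q)\le\theta/2$.* Take $v=(uD+m/\sqrt h)/\delta$. For $u\le\delta/8$ and large $h$, condition (C.1) holds and (A.3) applies. Lemmas 1 and 4 give
$$F(q',\pi)\le(1-u+Bu^2)L(q)+C/h,\qquad B=\frac{128C_1^2}{\epsilon\kappa\delta^2}.$$
The choice $u=\min(\delta/8,1/(2B))$ gives (C.2).

*Case 2: $L(q)\ge\theta/2$.* Take $u\le\delta/4$ and $v=3u/\delta$. Then (C.1) holds as soon as $m/\sqrt h\le u$. Let $X$ be the compact set of pairs $(q,\pi)$ in which $q$ is any flow with $L(q)\ge\theta/2$ and $\pi$ is a clone of $q$. On $X$, the function
$$\Phi_u(q,\pi)=\max_{\pi^*\in\Pi_\epsilon}F(q',\pi)$$
is continuous. We claim that if $q$ is balanced, then $\Phi_u(q,\pi)<F(q,\pi)$ for all small $u$.

If every $q(s)$ is positive, Lemma 4 gives $\Phi_u\le(1-u)L(q)+O(u^2)$, and the claim follows.

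Otherwise, since $\mathcal M$ is communicating, some transition $e_0$ leads from a state of positive mass to a state of zero mass. Balance forces $q(e_0)=0$. Write
$$F(q',\pi)=\sum_eq'(e)\log\frac{q'(e)}{q'(s)}-\langle q',\log K_\pi\rangle$$
and compare with $u=0$. The inner product and the terms with $q(e)>0$ change by $O(u)$. The terms with $q(e)=0$ start at zero and stay nonpositive. For $e_0$ we have $q'(e_0)\ge uq_\pi(e_0)$ and $q'(e_0)/q'(s)=O(u)$, so its term is at most $-q_\pi(e_0)\,u\log(1/u)+O(u)$. These estimates are uniform in $\pi^*$, which proves the claim.

The open sets $\{\Phi_u<(1-2c)F\}$, for $u\in(0,\delta/4]$ and $c\in(0,1/2)$, therefore cover the compact set of balanced pairs in $X$. Take a finite subcover. Its complement in $X$ is compact and contains no balanced pair, so for large $h$ it contains no pair whose flow is an $h$-flow. The smallest $u$ and $c$ occurring in this subcover and in Case 1 give (C.2). $\square$

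**Proof of Theorem 3.** Let $E=\{\bar r(\sigma)\in g\}$. Apply Lemma 7 to the stationary flow of a policy with $J=z$. It shows that $E$ has positive probability from every state under that policy. All policies in $\Pi_\epsilon$ generate the same set of segments, so $P_n(E)>0$ and (4.1) is well defined.

Put $q_n=\mathbb E_{P_n}[q_\sigma\mid E]$ and $x_n=hL(q_n)$. Then $q_n$ is an $h$-flow with $\bar r(q_n)\in g$, and $x_0\le Ch$. For $n\ge1$, Lemmas 2 and 7 give
$$x_n\le-\log P_n(E)\le\log(1/\mu)+(1-c)x_{n-1}+C.$$
Hence $x_n\le(1-c)^nCh+(\log(1/\mu)+C)/c$. By Lemma 1,
$$\ell_g(J(\pi_{n+1}))\le C_1\big(\sqrt{x_n/h}+1/h\big),$$
and the theorem follows. $\square$

## D Notes on Demonstration

In the first environment of Section 5, a policy is described by its mean action $y$, and $J=\beta y$ with $\beta=0.2$. Bayes' rule gives $\mathbb E[A\mid R=\pm1]=(y\pm\beta)/(1\pm\beta y)$. The mean action $\bar a$ in a segment therefore satisfies

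$$\mathbb E[\bar a\mid\bar r]=\frac{1-\beta^2}{1-\beta^2y^2}\,y+\frac{1-y^2}{1-\beta^2y^2}\,\beta\bar r.\tag{D.1}$$

Both fractions lie in $[0,1]$. A clone has the mean action of its data, clipped towards zero by the floor. Setting $y=0$ gives the factor $\beta^2=0.04$ quoted in Section 5.

**Proof of Proposition 1.** We have $J(\Pi_\epsilon)\supseteq[-0.1,0.1]$. The hypothesis of Theorem 3 thus holds with $z=3\xi/2$, once $\log(1/\mu)\ge4m^2$ and $h$ is large.

By symmetry, the policy of the middle goal stays uniform, and the other two have mean actions $\pm y_n$. Put $\zeta=\sqrt{\log(1/\mu)}$. Under the uniform policy, $\mathbb P(\bar r\in g)$ converges as $h\to\infty$ to the standard normal probability of $[\zeta,2\zeta]$. This is of order $\sqrt\mu/\zeta$, so it exceeds $8\mu$ when $\mu$ is small.

Given $\bar r\in g$, the two outer goals therefore have posterior weight at most $2\mu/((1-2\mu)8\mu)\le1/2$. By (D.1),
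$$|y_{n+1}|\le|y_n|/2+2\beta\xi.$$
It follows that $|y_n|\le4\beta\xi$ and $J(\pi_n)\le0.16\,\xi$ for all $n$. $\square$

**Proof of Proposition 2.** For the goal $\{1\}$ the agent always selects the largest label.

*(a)* Choose $B$ with $h_k\le Bk$ for infinitely many $k$, and consider such an epoch. Put $\beta=\min\{1/8,\ (\log2)/(18B)\}$. A policy that takes the risky action with probability $p$ has excess $(p-\epsilon)/3$. Call a segment *cautious* if its policy has $p\le\beta$. All other segments have excess at least $\beta/6$.

An average reward never exceeds the frequency of the risky action. At the start of a cautious segment, the largest label is therefore at most $p$.

Suppose first that $h\ge\epsilon^{-2}$, and put $i=\lceil2ph\rceil\le3ph$. The probability of exactly $i$ risky actions, all of them paying $+1$, is
$$\binom hi\Big(\frac p3\Big)^i(1-p)^{h-i}\ge9^{-i}e^{-2\beta h}\ge e^{-9\beta h}\ge T^{-1/2}.$$
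The resulting label exceeds $2p-h^{-1/2}\ge p$.

If $h<\epsilon^{-2}$, then all rewards in the segment equal $+1$ with probability at least $(\epsilon/3)^{1/\epsilon^2}$. The resulting label is at least $1/2>p$.

In both cases a cautious segment raises the largest label with probability at least $cT^{-1/2}$. This can happen at most $4\sqrt h$ times in the epoch, so the expected fraction of cautious segments is at most $Ch^{3/2}/\sqrt T$. These bounds are summable over the chosen epochs, and the fraction tends to zero almost surely along them. Each epoch is half of the life up to its end, which gives the bound $\beta/12$.

*(b)* Let $Y$ be the maximum of $\epsilon$ and the average rewards of the completed segments. The clone takes the paying action with probability at most $Y$. The average reward of the next segment has standard deviation at most $1/(2\sqrt h)$, so the conditional expected increase of $Y$ is at most $1/(2\sqrt h)$. A change of epoch only merges segments and cannot increase $Y$.

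The expected sum of all increases from epoch $k_0$ onward is thus at most $\frac12\sum_{k\ge k_0}2^kh_k^{-3/2}$, given any earlier history. Choose $k_0$ so that this is at most $(1/2-\epsilon)/2$. With positive probability the paying action is never taken before epoch $k_0$, and then $Y=\epsilon$ at its start. By Markov's inequality, with conditional probability at least $1/2$, $Y$ stays at most $1/2$ forever. The best policy in $\Pi_\epsilon$ earns $1-\epsilon$, so on this event the excess is at least $1/2-\epsilon$ from epoch $k_0$ onward. $\square$
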